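# Every Signed Digraph Is Close to a Persistent State of the Pure-Influence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure-influence model $\dot X=X^2-\operatorname{diag}(X^2)$ describes the evolution of interpersonal appraisals. For symmetric appraisals it is a gradient flow, and it was conjectured to produce structural balance also from generic asymmetric appraisals in large networks. We show that, without symmetry, the model places almost no restriction on the signs that can last forever. Let the number $n$ of individuals be even and at least four, or odd and sufficiently large. For every sign pattern we construct a set of initial conditions of positive Lebesgue measure whose solutions are quasi-periodic, never balanced, and display that pattern at all times on all but $O(n^{5/3})$ edges. For the pattern in which all individuals are enemies, $O(n)$ exceptional edges suffice. Thus a fraction $1-O(1/n)$ of the triads can violate Heider's axioms forever with positive probability. The order $1/n$ is optimal among positive-measure sets of bounded solutions. The proofs rest on a Hamiltonian representation of the model and on KAM theory.

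## 1 Introduction

#### Problem description and motivation

A complete signed network is structurally balanced if it consists of one friendly faction or of two mutually hostile ones [7]. Dynamic balance theory asks which local mechanisms produce this global structure. Cisneros-Velarde, Friedkin, Proskurnikov and Bullo [5] proposed the *pure-influence model*. In it, individual $i$ revises her appraisal of $j$ by consulting every third person, and self-appraisals play no role. They proved that, on symmetric matrices, the model descends a dissonance function measuring the violations of Heider's axioms.

Their simulations suggest that symmetry is not essential. Accordingly, the first part of [5, Conjecture 1] asserts that, in a sufficiently large network, generic asymmetric appraisals reach balance and diverge in finite time. Should this fail, the gradient picture still suggests weaker statements. For example, almost every solution might come close to a balanced pattern, or might make a fixed fraction of its triads positive at some time.

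The aim of this paper is to show that none of these statements holds for almost all initial conditions.

#### Further comments on the state of the art

Unbalanced terminal states, called *jammed states*, are familiar from models with binary symmetric appraisals [2]. There are at least $2^{\Omega(n\log n)}$ of them [4]. They are constrained, however: at least half of the triads in a jammed state are balanced [12]. Asymmetric jammed states also occur in differential equations that confine the appraisals to a bounded interval [6, 8]. The pure-influence model has no such saturation.

The model $\dot X=X^2$, which goes back to Kułakowski et al. [9], includes self-appraisals and is explicitly solvable. Marvel et al. [11] analyzed its symmetric solutions. Traag et al. [15] showed that an asymmetric solution with a simple dominant positive eigenvalue has a normalized limit of rank one, which in general is unbalanced; see also [17]. These analyses rely on the explicit solution, which is lost when the diagonal is removed. The results of [5] concern symmetric matrices and their diagonal conjugates, together with numerical experiments that report failures of balance for $n=3$. We refer to [16] for a recent survey.

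#### Contributions

First, we prove that every sign pattern can be kept forever, up to $O(n^{5/3})$ edges, on a set of initial conditions of positive measure. This holds for all even $n\ge4$ and all sufficiently large odd $n$. The solutions are bounded and never balanced. Hence both conclusions of the asymmetric conjecture, read as statements about almost all initial conditions, fail in every sufficiently large network.

Second, for the same network sizes, we determine how many triads can be permanently negative on a positive-measure set of bounded solutions. The largest possible fraction is $1-\Theta(1/n)$.

Third, we represent the model on all zero-diagonal matrices as the image of a family of Hamiltonian systems with $n$ degrees of freedom. Our examples come from invariant tori of these systems.

We do not estimate the measure of our sets. In particular, our results do not exclude that the probability of balance tends to one as $n\to\infty$.

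#### Paper organization

Section 2 collects preliminaries and Section 3 states the main results. Section 4 gives the Hamiltonian representation. Sections 5 and 6 construct reference solutions for even and odd numbers of individuals. Section 7 proves the main theorem and Section 8 concludes. Two rank computations are in the Appendix.

## 2 Preliminaries

### 2.1 Signed digraphs and the pure-influence model

An *edge* is an ordered pair $(i,j)$ of distinct elements of $\{1,\dots,n\}$. A *sign pattern* $S$ assigns $s_{ij}\in\{-1,+1\}$ to each edge. A *triad* is a directed cycle $i\to j\to k\to i$, and its sign in a matrix $X$ is that of $x_{ij}x_{jk}x_{ki}$. There are $n(n-1)(n-2)/3$ triads, and each edge lies in $n-2$ of them. In a structurally balanced network all triads are positive.

The *pure-influence model* is the system
$$
\dot x_{ij}=\sum_{k\ne i,j}x_{ik}x_{kj},\qquad i\ne j, \tag{1}
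$$
on the space $\mathbb R^{n\times n}_{\text{zero-diag}}$ of real matrices with zero diagonal. "Measure" means Lebesgue measure. The projected model of [5] describes $X/\|X\|_F$ after a change of time, so our statements about signs apply to it too.

### 2.2 Sets of matrices

We write $\circ$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $\mathrm i=\sqrt{-1}$. For a square matrix $X$, let
$$
L(X)=I+X\circ X^\top .
$$
For even $n$ and odd $p$, define
$$
\mathcal J_n=\{J\in\mathbb R^{n\times n}: J^\top=-J,\ J^2=-I\},
$$
$$
\mathcal J_p=\{J\in\mathbb R^{p\times p}: J^\top=-J,\ J^2=-I+\mathbf 1\mathbf 1^\top/p\}.
$$
These are the analytic manifolds of orthogonal complex structures on $\mathbb R^n$ and on $\mathbf 1^\perp\subset\mathbb R^p$. In both cases $L(J)=I-J\circ J$ leaves $\mathbf 1^\perp$ invariant. The manifold $\mathcal J_n$ has two components, exchanged by conjugation with $\operatorname{diag}(-1,1,\dots,1)$.

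### 2.3 A review on perturbation theory

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A function is *quasi-periodic* if it has the form $t\mapsto\Psi(\omega t)$ with $\omega\in\mathbb R^N$ and $\Psi$ continuous on $\mathbb T^N$. Such a function is bounded. We use two classical results.

**Theorem 2.1 (KAM theorem under Rüssmann's condition [13, 14]).** Let $h$ be real analytic near a closed ball $B\subset\mathbb R^N$, and assume that the components of $\nabla h$ are linearly independent functions. Let $f_\varepsilon$ be real analytic on $\mathbb T^N\times B$, with holomorphic extensions to a fixed complex neighborhood that tend uniformly to zero as $\varepsilon\to0$. Then, for small $\varepsilon$, the Hamiltonian $h+f_\varepsilon$ has invariant tori with quasi-periodic motion that fill a subset of $\mathbb T^N\times B$ of positive measure.

**Theorem 2.2 (Lyapunov's criterion [10]).** Let $q$ be continuous, positive and $T$-periodic, with $T\int_0^Tq\,dt<4$. Then the monodromy matrix of $\ddot z+q(t)z=0$ has trace in $(-2,2)$.

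The next observation will be used to verify Rüssmann's condition.

**Lemma 2.3 (Independence on a hyperplane).** Let $m\ge3$, and let $\rho$ be analytic and not affine on any interval. If $\sum_{j=1}^mc_j\rho(\lambda_j)$ is constant on a nonempty open subset of a hyperplane $\sum_j\lambda_j=\text{const}$, then all $c_j$ vanish.

*Proof.* For distinct $j,k,l$, applying $(\partial_j-\partial_k)(\partial_j-\partial_l)$ gives $c_j\rho''(\lambda_j)=0$ for all $\lambda_j$ in an interval. ∎

## 3 Persistent sign patterns

**Definition 3.1 (Oscillatory set).** A compact set $\mathcal K\subset\mathbb R^{n\times n}_{\text{zero-diag}}$ is *oscillatory* if it has positive measure and every solution of (1) starting in $\mathcal K$ is defined for all real $t$, is quasi-periodic, and is at no time structurally balanced. We say that $\mathcal K$ *keeps* the sign $s_{ij}$ if $\operatorname{sign}x_{ij}(t)=s_{ij}$ for all these solutions and all $t$.

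**Theorem 3.2 (Persistence of arbitrary patterns).** There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge4$ be even, or let $n\ge n_0$. Let $S$ be any sign pattern on $n$ nodes. Then

1. some oscillatory set keeps all but at most $Cn^{5/3}$ of the signs of $S$;
2. if all signs of $S$ are equal, some oscillatory set keeps all but at most $Cn$ of them;
3. for any group of at most $n/7$ nodes, some oscillatory set keeps all signs of $S$ within that group.

For even $n$, each of these sets can be chosen to keep some nonzero sign on every edge.

**Corollary 3.3 (Consequences for balance).** Let $n$ be as in Theorem 3.2.

1. If the off-diagonal entries of $X(0)$ are independent and uniform on $[-100,100]$, as in [5], then with positive probability the solution is bounded and never balanced.
2. With positive probability, the solution is bounded and a fraction at least $1-3C/(n-1)$ of the triads are negative at all times.
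3. For even $n$, at least $2^{n^2-O(n^{5/3}\log n)}$ sign patterns are kept in full by an oscillatory set.

*Proof.* If $X(t)$ solves (1), so does $cX(ct)$. Hence an oscillatory set can be scaled into the cube, which gives the first statement. For the second, take $S$ all-negative and note that $Cn$ edges meet at most $Cn(n-2)$ triads. For the third, the Hamming balls of radius $Cn^{5/3}$ around the fully kept patterns cover all $2^{n(n-1)}$ patterns, and each ball has $2^{O(n^{5/3}\log n)}$ elements. ∎

The order $1/n$ in the second statement cannot be improved.

**Theorem 3.4 (A matching bound).** Let $n\ge3$. For almost every initial condition whose solution is bounded on $[0,\infty)$, the fraction of triads that are negative for all $t\ge0$ is at most $1-1/(n-2)$.

*Proof.* Since $\dot x_{ij}$ does not depend on $x_{ij}$, the flow preserves measure. For each integer $R$, the initial conditions with $\|X(t)\|_F\le R$ for all $t\ge0$ form a compact forward-invariant set. By Poincaré's theorem, almost all of its points are recurrent.

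Suppose that all triads through an edge $(j,i)$ are negative for all $t\ge0$. Then $x_{ji}\dot x_{ij}<0$ for all $t\geq 0$, so $x_{ij}$ is strictly monotone and the solution is not recurrent. Thus, on a recurrent solution, each edge lies in a triad that is not permanently negative. There are therefore at least $n(n-1)/3$ such triads. ∎

## 4 Representation as a Hamiltonian flow

### 4.1 The lifted model

The following construction is a multi-time version of the classical linearization of matrix Riccati equations. Fix $M\in\mathbb R^{n\times n}$. For $\theta\in\mathbb T^n$ and $\Theta=\operatorname{diag}(\theta)$, let
$$
U=\cos\Theta-M\sin\Theta,\qquad V=\sin\Theta+M\cos\Theta,\qquad Y=U^{-1}V,
$$
where $Y$ is defined if $\det U\ne0$. From $dU=-V\,d\Theta$ and $dV=U\,d\Theta$ we obtain
$$
dY=Y\,d\Theta\,Y+d\Theta,\qquad d\log|\det U|=-\sum_iy_{ii}\,d\theta_i. \tag{2}
$$

**Definition 4.1 (Lifted model).** The *lifted model* with matrix $M$ is the system with Hamiltonian
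$$
H_M(\theta,v)=\sum_i\log v_i+2\log|\det U(\theta)|
$$
on the set where $\det U\ne0$ and all $v_i>0$. By (2), its equations are
$$
\dot\theta_i=1/v_i,\qquad \dot v_i=2y_{ii}. \tag{3}
$$
The associated appraisal matrix $X=\pi(M,\theta,v)$ has zero diagonal and off-diagonal entries $x_{ij}=y_{ij}/\sqrt{v_iv_j}$.

**Theorem 4.2 (Hamiltonian representation).** The map $\pi$ sends solutions of (3) to solutions of (1). For fixed $(\theta,v)$, the map $M\mapsto\pi(M,\theta,v)$ is a submersion into $\mathbb R^{n\times n}_{\text{zero-diag}}$.

*Proof.* For $i\ne j$, equations (2) and (3) give
$$
\dot x_{ij}=\frac1{\sqrt{v_iv_j}}\Big(\sum_k\frac{y_{ik}y_{kj}}{v_k}-\frac{y_{ii}y_{ij}}{v_i}-\frac{y_{ij}y_{jj}}{v_j}\Big)=\sum_{k\ne i,j}x_{ik}x_{kj}.
$$
Next, let $G=\cos\Theta+(\sin\Theta)Y$. The derivative of $Y$ with respect to $M$ is $\Delta\mapsto U^{-1}\Delta G$. The identity $UY=V$ reads $MG=(\cos\Theta)Y-\sin\Theta$. It follows that $(\cos\Theta-(\sin\Theta)M)G=I$. So $G$ is invertible and the derivative is onto. ∎

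By (2), the variational equation of (3) is
$$
\delta\dot\theta_i=-\delta v_i/v_i^2,\qquad \delta\dot v=2L(Y)\,\delta\theta. \tag{4}
$$

### 4.2 From periodic solutions to sets of positive measure

**Definition 4.3 (Tunable family).** A *tunable family of order $m$* consists of a matrix $M(\mu)\in\mathbb R^{m\times m}$ and a solution of its lifted model with period $T(\mu)$. These depend analytically on a parameter $\mu$ in a connected open set, and satisfy two conditions:

1. $\theta_1$ increases by $2\pi$ during one period;
2. the Floquet multipliers are $1,1,e^{\pm\mathrm i\alpha_1},\dots,e^{\pm\mathrm i\alpha_{m-1}}$, where the $\alpha_j(\mu)$ are real analytic and the functions $1,\alpha_1,\dots,\alpha_{m-1}$ are linearly independent.

We denote by $\Gamma(\mu)$ the image of the periodic solution under $\pi$.

By analyticity, the linear independence holds on every nonempty open set of parameters.

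**Theorem 4.4 (Quasi-periodic solutions near tunable families).** Consider finitely many tunable families, indexed by $b$, whose orders sum to $n$, and fix parameter values $\mu_b$. Let $\mathcal O\subset\mathbb R^{n\times n}_{\text{zero-diag}}$ be an open set containing all block-diagonal matrices with blocks in the sets $\Gamma_b(\mu_b)$. Then there is a compact set of positive measure whose solutions under (1) are quasi-periodic and remain in $\mathcal O$ for all real $t$.

*Proof.* *Step 1: parameters.* By linear independence, the conditions $\alpha_j\in\pi\mathbb Z$ and $\alpha_j\pm\alpha_k\in2\pi\mathbb Z$, $j\neq k$, define a nowhere dense set. After moving $\mu_b$ slightly, the multipliers $e^{\pm\mathrm i\alpha_j}$ of each family are therefore distinct and nonreal.

If $(\theta(t),v(t))$ solves (3), so does $(\theta(ct),v(ct)/c)$ for $c>0$. We attach to each family such an extra parameter $c_b$ near $1$. From now on $\mu$ collects all parameters and ranges over a small ball.

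*Step 2: coordinates near one periodic solution.* Parametrize the solution as $\theta^*(\varphi)$, where $\varphi\in\mathbb T$ and $\dot\varphi=\omega_0=2\pi c/T$. Since $\theta_1$ is increasing and winds once, the formula $\theta=\theta^*(\varphi)+(0,q)$ defines coordinates $(\varphi,q)$ near the curve.

Let $(P_0,P)$ be the conjugate momenta, with values $P_0^*(\varphi),P^*(\varphi)$ on the solution. Subtract from them the closed form $P_0^*\,d\varphi+d(P^*\cdot q)$. This gives canonical coordinates $(\varphi,I_0,z)$, with $z=(q,P-P^*)$, in which the solution is $I_0=0$, $z=0$. Hamilton's equations on the solution imply
$$
H=\text{const}+\omega_0I_0+Q_\varphi(z)+O\big(I_0^2+|I_0||z|+|z|^3\big), \tag{5}
$$
where $Q_\varphi$ is a quadratic form.

The linear system defined by $Q_\varphi$ has the distinct nonreal multipliers $e^{\pm\mathrm i\alpha_j}$. In a symplectic basis depending analytically on $\mu$, its monodromy is thus a direct sum of rotations. Floquet's theorem gives a $\varphi$-periodic linear symplectic change of $z$. Completed by a shift of $I_0$ quadratic in $z$, this change is canonical and brings (5) to the same form with
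$$
Q=\tfrac12\sum_{j\ge1}\omega_j|z_j|^2,\qquad z_j\in\mathbb R^2,\qquad \omega_j=\pm c\,\alpha_j/T.
$$
All changes of coordinates are analytic in $\mu$.

*Step 3: coupling and rescaling.* Let $M(\mu)$ be the direct sum of the matrices of the families. Its Hamiltonian is the sum of their Hamiltonians. Let $\omega(\mu)\in\mathbb R^n$ list all the frequencies from Step 2. These are linearly independent functions of $\mu$. Indeed, varying the $c_b$ splits a linear relation into one relation per family, and each of those is trivial by Definition 4.3.

Now take $M=M(\mu)+\varepsilon^3\Delta$, with $\Delta$ in the unit ball of $\mathbb R^{n\times n}$, and keep the coordinates of Step 2. In each family set $I_0=\varepsilon^2A_0$ and $z_j=\varepsilon\sqrt{2A_j}(\sin\varphi_j,\cos\varphi_j)$, with all $A_j\in[1,2]$. In the variables $(\varphi,A)\in\mathbb T^n\times[1,2]^n$, the lifted model has the Hamiltonian
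$$
\omega(\mu)\cdot A+f_\varepsilon(\varphi,A,\mu,\Delta),
$$
where $f_\varepsilon=O(\varepsilon)$ on a fixed complex neighborhood.

*Step 4: invariant tori.* We use the standard device of regarding $\xi=(\mu,\Delta)$ as action variables conjugate to dummy angles. Let
$$
h(A,\xi)=\omega(\mu)\cdot A+\sum_le^{\kappa\xi_l}.
$$
Under the Hamiltonian $h+f_\varepsilon$, the vector $\xi$ is constant and $(\varphi,A)$ evolves as in Step 3.

The functions $e^{\kappa\xi_l}$ are linearly independent as $l$ and $\kappa\ne0$ vary. So we can fix $\kappa\ne0$ such that their span meets the span of the frequencies only in zero. A linear relation among the components of $\nabla h$ is affine in $A$, and therefore also holds at $A=0$. There it is a relation among the frequencies and the $e^{\kappa\xi_l}$, and so it is trivial.

By Theorem 2.1, for small $\varepsilon$ the invariant tori contain a compact set of positive measure. Map this set to appraisal matrices by $\pi$. The resulting map is a submersion by Theorem 4.2, because $\Delta$ varies freely. Preimages of null sets under submersions are null, so the image has positive measure. Its solutions are quasi-periodic. They lie in $\mathcal O$ if $\varepsilon$ and the parameter changes of Step 1 are small. ∎

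## 5 Equilibria with prescribed signs

Throughout this section $n\ge4$ is even.

### 5.1 A manifold of equilibria

A zero-diagonal matrix with $X^2=-I$ is an equilibrium of (1). It satisfies $L(X)\mathbf 1=0$ and $\operatorname{trace}L(X)=n$. Let
$$
\mathcal E_n=\{X\in\mathbb R^{n\times n}_{\text{zero-diag}}: X^2=-I,\ L(X)\text{ is positive definite on }\mathbf 1^\perp\}.
$$
For $J\in\mathcal J_n$, the matrix $L(J)$ is the Laplacian of the graph with weights $J_{ij}^2$. Hence $J\in\mathcal E_n$ exactly when that graph is connected.

**Lemma 5.1 (Tangent spaces).** The set $\mathcal E_n$ is an analytic manifold. Its tangent space at $X$ consists of the zero-diagonal matrices that anticommute with $X$.

*Proof.* The solutions of $X^2=-I$ form one conjugacy class of traceless matrices. The tangent space of this class at $X$ consists of all matrices anticommuting with $X$. For every $R$, the matrix $R+XRX$ is such a matrix. For $D=\operatorname{diag}(y)$,
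$$
\text{the diagonal of }D+XDX\text{ is }L(X)y. \tag{6}
$$
So, at points of $\mathcal E_n$, taking the diagonal is a submersion from the conjugacy class to $\mathbf 1^\perp$. The claim follows because positive definiteness is an open condition. ∎

Call $X\in\mathcal E_n$ *regular* if three conditions hold:

- all its off-diagonal entries are nonzero;
- the positive eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ of $L(X)$ are simple;
- these eigenvalues define a submersion at $X$ from $\mathcal E_n$ to the hyperplane $\sum\lambda_j=n$.

The next lemma is proved in the Appendix.

**Lemma 5.2 (Density of regular equilibria).** The set $\mathcal J_n\cap\mathcal E_n$ is nonempty. Each of its points has a neighborhood in $\mathcal E_n$ in which the regular points are dense.

**Lemma 5.3 (Regular equilibria are tunable).** If $X^*\in\mathcal E_n$ is regular, then $\Gamma(\mu)=\{X^*\}$ for some tunable family of order $n$ and some $\mu$.

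*Proof.* Let $M\in\mathcal E_n$. At $\theta=t\mathbf 1$ we have $U=e^{-tM}$ and $V=UM$, so $Y=M$. Since $M$ has zero diagonal, $\theta=t\mathbf 1$, $v=\mathbf 1$ is a $2\pi$-periodic solution of (3), and its image under $\pi$ is $M$.

Equation (4) becomes $\delta\ddot\theta=-2L(M)\delta\theta$. We may therefore take $\alpha_j=2\pi\sqrt{2\lambda_j}$. Let $M$ range over a local analytic section of the eigenvalue map through $X^*$. Lemma 2.3 gives the required independence. ∎

### 5.2 Realization of sign patterns

Let $d\ge1$ and $n\ge6d$. Partition the nodes into *cells* $C_0,\dots,C_m$, where $m\ge2$, the cells $C_1,\dots,C_m$ have size $2d$, and $C_0$ has even size in $[2d,4d)$. Cell indices are taken modulo $m+1$. The nodes of each cell are linearly ordered.

Call an edge $(i,j)$ *exceptional* if $i\in C_0$, or if the cells of $i$ and $j$ are at cyclic distance at most $2$. There are at most $4dn+12dn=16dn$ exceptional edges.

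The next proof realizes signs by polynomials of low degree, an idea taken from the sign-rank bound of Alon, Frankl and Rödl [1].

**Lemma 5.4 (Patterns with few sign changes).** Let $S'\in\{-1,+1\}^{n\times n}$. Assume that every column of $S'$ has at most $d-1$ sign changes along each of $C_1,\dots,C_m$. Then some regular $X^*\in\mathcal E_n$ has the signs of $S'$ on all non-exceptional edges.

*Proof.* *A banded equilibrium.* Identify $C_a$ with $\{1,\dots,|C_a|\}$ by its order. Let $\Sigma_a$ be the $d$-dimensional space of vectors supported on $C_a$ and given there by polynomials of degree less than $d$. Choose a $d$-dimensional space $\Sigma_a'$ of vectors supported on $C_a$ and orthogonal to $\Sigma_a$. Let $B_a$ map $\Sigma_a$ isometrically onto $\Sigma'_{a+1}$ and vanish on $\Sigma_a^\perp$.

The orthogonal complement of all these spaces is supported on $C_0$ and has even dimension. Let $J_0$ be an orthogonal complex structure on it, extended by zero. Then
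$$
J=J_0+\sum_{a=0}^m(B_a-B_a^\top)
$$
belongs to $\mathcal J_n$ and links only equal or consecutive cells.

We claim that the graph of $J$ is connected. Let $D$ be the diagonal indicator matrix of a component. It commutes with $J$, hence with the block $B_a$ of $J$, and hence with the projection $B_a^\top B_a$ onto $\Sigma_a$. Thus both $D\mathbf 1_{C_a}$ and $(I-D)\mathbf 1_{C_a}$ lie in $\Sigma_a$. One of them has at least $d$ zeros in $C_a$, and so vanishes. Therefore each cell lies in a single component. Consecutive cells are linked because $B_a\ne0$. This proves $J\in\mathcal E_n$.

*A tangent vector with the required signs.* For $1\le a\le m$, choose an $n\times n$ matrix $R_a$ whose columns lie in $\Sigma_a$ and whose rows indexed by $C_a$ have the signs of $S'$. This is possible by placing one root at each sign change. For $\tau>0$, let
$$
K_0=\sum_{a=1}^m\tau^a(R_a+JR_aJ).
$$
The columns of $JR_aJ$ lie in $J\Sigma_a=\Sigma'_{a+1}$, so its nonzero rows are indexed by $C_{a+1}$. Consequently, for $a\ge1$, the rows of $K_0$ indexed by $C_a$ equal those of $\tau^aR_a+O(\tau^{a-1})$. For large $\tau$ they have the signs of $S'$.

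The matrix $K_0$ is traceless and anticommutes with $J$. By (6), there is a diagonal matrix $D$ such that $K=K_0-D-JDJ$ has zero diagonal. On non-exceptional edges both $J$ and $JDJ$ vanish.

By Lemma 5.1, $\mathcal E_n$ contains a curve $J+\varepsilon K+O(\varepsilon^2)$. For small $\varepsilon>0$, its points have the required signs. These strict sign conditions are open, so Lemma 5.2 provides a regular point satisfying them. ∎

**Lemma 5.5 (Removing sign changes).** For every $S\in\{-1,+1\}^{n\times n}$, one can order the cells internally and flip at most $n^2/\sqrt d$ entries so that the resulting matrix satisfies the hypothesis of Lemma 5.4.

*Proof.* Consider one column on one cell of size $2d$, and let $N$ be its number of sign changes. If $N\ge d$, there are more than $d$ runs, so some run has length one. Flipping it decreases $N$. Hence $(N-d+1)_+$ flips suffice.

Order the cell uniformly at random. If the column has $k$ positive entries in the cell, the formulas for the number of runs [18] give
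$$
\mathbb EN=\frac{k(2d-k)}d\le d,\qquad \operatorname{Var}N=\frac{\mathbb EN(\mathbb EN-1)}{2d-1}\le\frac d2 .
$$
Thus $\mathbb E(N-d+1)_+\le1+\sqrt{d/2}\le2\sqrt d$. Summing over $n$ columns and at most $n/(2d)$ cells bounds the expected number of flips by $n^2/\sqrt d$. ∎

## 6 A periodic solution for an odd number of individuals

No real matrix of odd order satisfies $X^2=-I$, so odd networks need a different reference solution. We use three large groups whose phases are locked in the ratio $1:1:2$.

**Theorem 6.1 (A tunable family of odd order).** For every sufficiently large $r$, there is a tunable family of order $3\cdot7^r$.

### 6.1 Reduction to three groups

Let $p=7^r$, $\epsilon=p^{-1/2}$ and $u=\mathbf 1/\sqrt p\in\mathbb R^p$. For $J_1,J_2,J_3\in\mathcal J_p$ and $(g,h)$ near $(4,2)$, let
$$
M=M_0\otimes uu^\top+J_1\oplus J_2\oplus J_3,\qquad
M_0=\begin{bmatrix}-h&\sqrt{h^2-1}&1\\-\sqrt{h^2-1}&h&1\\-g&-g&0\end{bmatrix}.
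$$
Suppose that the lifted variables take common values $(\theta_a,v_a)$ in group $a$, for $a=1,2,3$. Let $U_0$ and $Y_0$ be the matrices of Section 4.1 for $M_0$ and $(\theta_1,\theta_2,\theta_3)$. The matrix $U$ acts as $U_0$ on vectors constant in each group, and as $e^{-\theta_aJ_a}$ on the zero-sum vectors of group $a$. It follows that
$$
Y=Y_0\otimes uu^\top+J_1\oplus J_2\oplus J_3 .
$$
The diagonal of $Y$ is constant in each group, so the groups stay synchronized. With $f=\det U_0$, they obey the *reduced system*
$$
\dot\theta_a=1/v_a,\qquad \dot v_a=-2\epsilon^2\,\partial_a\log|f|, \tag{7}
$$
whose Hamiltonian is $\sum_a\log v_a+2\epsilon^2\log|f|$.

Since the $J_a$ are skew-symmetric, the mixed terms in $Y\circ Y^\top$ cancel, and
$$
L(Y)=p^{-2}(Y_0\circ Y_0^\top)\otimes\mathbf 1\mathbf 1^\top+L(J_1)\oplus L(J_2)\oplus L(J_3).
$$
Hence (4) splits. One part is the variational equation of (7). The others are the scalar equations
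$$
\ddot z+2\lambda\,v_a(t)^{-2}z=0, \tag{8}
$$
one for each group $a$ and each eigenvalue $\lambda$ of $L(J_a)$ on $\mathbf 1^\perp$. Here $z$ is the corresponding component of $\delta v$.

### 6.2 Analysis of the reduced system

**Lemma 6.2 (Phase locking).** Let $\nu=(1,1,2)$. For $(g,h)$ in a fixed small disc around $(4,2)$ and all small $\epsilon>0$, system (7) has a periodic solution, analytic in $(g,h)$, such that

1. $\theta$ increases by $2\pi\nu$ during a period $T$;
2. $T\to2\pi$ and $1/v_a\to\nu_a$ uniformly as $\epsilon\to0$;
3. the multipliers are $1,1,e^{\pm\mathrm i\alpha_1},e^{\pm\mathrm i\alpha_2}$, where $1,\alpha_1,\alpha_2$ are linearly independent real analytic functions of $(g,h)$.

*Proof.* We follow Poincaré's method for continuing periodic solutions from a resonant torus [3]. Set $\phi=\theta_1+\theta_2-\theta_3$, $\psi=\theta_1-\theta_2$ and $\tau=\theta_3$. The principal minors of $M_0$ of order two are $-1,g,g$, and $\det M_0=0$. Therefore
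$$
\begin{aligned}
f&=\cos(\theta_1+\theta_2)\cos\tau+g\sin(\theta_1+\theta_2)\sin\tau+h\sin\psi\cos\tau\\
&=\tfrac{1+g}2\cos\phi+\tfrac{1-g}2\cos(2\tau+\phi)+h\sin\psi\cos\tau .
\end{aligned}
$$
At $\phi=\psi=0$ this equals $\cos^2\tau+g\sin^2\tau>0$.

Let $W(\phi,\psi)$ be the average of $\log f$ over $\tau$, for $(\phi,\psi)$ near the origin. The substitution $\tau\to\tau+\pi$ shows that $W$ is even in $\psi$, and $\tau\to-\tau$ shows that it is even in $\phi$. So the origin is a critical point with diagonal Hessian.

For $a>|b|$, the average of $\log(a+b\cos\tau)$ is $\log\frac{a+\sqrt{a^2-b^2}}2$. The average of $\cos^2\tau/(\cos^2\tau+g\sin^2\tau)^2$ is $1/(2\sqrt g)$. These formulas give
$$
W_{\phi\phi}(0)=-\frac{1+g}{2\sqrt g},\qquad W_{\psi\psi}(0)=-\frac{h^2}{2\sqrt g}.
$$

Write $v_a=1/\nu_a+\epsilon\eta_a$ and $\eta_\pm=\eta_1\pm\eta_2$. Restrict (7) to the energy level $-\log2$. After division by $\epsilon$, the energy equation reads $\eta_++2\eta_3+O(\epsilon)=0$, and it determines $\eta_3$ analytically. Then $\dot\tau=2+O(\epsilon)$ and
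$$
\dot\phi=-3\epsilon\eta_++O(\epsilon^2),\qquad \dot\psi=-\epsilon\eta_-+O(\epsilon^2),
$$
$$
\dot\eta_+=-4\epsilon\,\partial_\phi\log f,\qquad \dot\eta_-=-4\epsilon\,\partial_\psi\log f .
$$
In the variables $(\phi,\psi,\eta_+,\eta_-)$, the map from $\tau=0$ to $\tau=4\pi$ is analytic, also in $(\epsilon,g,h)$, and has the form
$$
\mathcal R=\mathrm{id}+2\pi\epsilon\,(-3\eta_+,\,-\eta_-,\,-4W_\phi,\,-4W_\psi)+O(\epsilon^2).
$$
The vector field in parentheses vanishes at the origin. Its linearization has eigenvalues $\pm\mathrm i\beta_1,\pm\mathrm i\beta_2$, where
$$
\beta_1^2=\frac{6(1+g)}{\sqrt g},\qquad \beta_2^2=\frac{2h^2}{\sqrt g}.
$$
At $(g,h)=(4,2)$ these squares are $15$ and $4$. The implicit function theorem, applied to $(\mathcal R-\mathrm{id})/\epsilon$, gives an analytic fixed point of size $O(\epsilon)$. This proves the first two statements.

At the fixed point, $(D\mathcal R-I)/\epsilon$ is analytic and has simple eigenvalues. So the eigenvalues of $D\mathcal R$ are analytic and equal $1\pm2\pi\mathrm i\epsilon\beta_j+O(\epsilon^2)$. Since (7) is Hamiltonian, this spectrum is invariant under $\zeta\mapsto1/\bar\zeta$. That map moves each eigenvalue by $O(\epsilon^2)$, whereas their mutual distances are of order $\epsilon$. Hence all four lie on the unit circle, and $\alpha_j=2\pi\epsilon\beta_j+O(\epsilon^2)$.

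The map $(g,h)\mapsto(\beta_1,\beta_2)$ is a local diffeomorphism at $(4,2)$. Thus the vectors $(1,\beta_1,\beta_2)$ are independent at some three points of the disc. For small $\epsilon$, the same holds for $(1,\alpha_1/\epsilon,\alpha_2/\epsilon)$. ∎

### 6.3 Oscillations inside the groups

We build the matrices $J_a$ from the following family, whose existence is proved in the Appendix.

**Lemma 6.3 (A block of order seven).** Arbitrarily close to $(8/7,\dots,8/7)$, there is a nonempty open subset $\Lambda$ of the hyperplane $\{\lambda\in\mathbb R^6:\sum\lambda_j=48/7\}$ and an analytic map $J:\Lambda\to\mathcal J_7$ such that $L(J(\lambda))$ has eigenvalues $\lambda_1,\dots,\lambda_6$ on $\mathbf 1^\perp$.

*Proof of Theorem 6.1.* Given an odd $q$, a matrix $J'\in\mathcal J_q$, and blocks $J^{(1)},\dots,J^{(q)}\in\mathcal J_7$, define
$$
J=J'\otimes\tfrac17\mathbf 1\mathbf 1^\top+J^{(1)}\oplus\dots\oplus J^{(q)}\in\mathcal J_{7q}.
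$$
On vectors constant in each block, $L(J)$ acts as $L(J')/7$. On zero-sum vectors of block $k$, it acts as $L(J^{(k)})$. By iteration we build each $J_a\in\mathcal J_{7^r}$ from independently chosen blocks of order seven. Each block contributes its six eigenvalues, multiplied by $7^{1-l}$ for some $l\in\{1,\dots,r\}$. If the blocks come from Lemma 6.3, the coefficients $2\lambda$ in (8) can be made arbitrarily close to the numbers $16/7^l$.

Let $F_a(\kappa)$ be the trace of the monodromy of $\ddot z+\kappa v_a^{-2}z=0$ along the solution of Lemma 6.2. We claim that, for $(g,h)=(4,2)$ and large $r$,
$$
|F_a(16/7^l)|<2\qquad\text{for all }l\ge1.
$$
We may assume $T\le7$ and $1/v_a\le3$. For $l\ge4$ the claim follows from Theorem 2.2, because $49\cdot9\cdot16/7^4<4$. For $l\le3$, the trace tends to $2\cos(8\pi\nu_a7^{-l/2})$ as $r\to\infty$, and $8\nu_a7^{-l/2}$ is not an integer. This proves the claim.

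Fix such an $r$. Take $\Lambda$ connected and sufficiently close to $(8/7,\dots,8/7)$, and take $(g,h)$ sufficiently close to $(4,2)$. Then every equation (8) has multipliers $e^{\pm\mathrm i\rho_a(2\lambda)}$, where $\rho_a=\arccos(F_a/2)$ is analytic in its argument and in $(g,h)$.

For fixed $(g,h)$, the function $\rho_a$ is not affine on any interval. Otherwise the entire function $F_a$ would be twice the cosine of a real affine function. This is impossible, since $F_a(\kappa)>2$ for $\kappa<0$.

Our parameters are $(g,h)$ and one point of $\Lambda$ for each block. Consider a linear relation among $1,\alpha_1,\alpha_2$ and the angles $\rho_a(2\lambda)$. The reduced system does not depend on the blocks. Varying one block and applying Lemma 2.3 therefore shows that its six coefficients vanish. The remaining coefficients vanish by Lemma 6.2. The family is tunable. ∎

## 7 Proof of the persistence theorem

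*Proof of Theorem 3.2.* Let $n$ be even. For each of the three statements we first find a regular $X^*\in\mathcal E_n$ with the required signs. Statement 1 for $n<216$ and statement 2 for $n=4$ impose no sign condition once $C$ is large. Neither does statement 3 for groups of at most one node. In these cases any regular point, which exists by Lemma 5.2, will do.

For statement 1, complete $S$ with an arbitrary diagonal of signs and take $d=\lfloor n^{2/3}\rfloor$. Lemmas 5.5 and 5.4 give an $X^*$ that disagrees with $S$ on at most
$$
16dn+n^2/\sqrt d\le18n^{5/3}
$$
edges.

For statement 2, apply Lemma 5.4 with $d=1$ and a constant matrix $S'$. At most $16n$ edges are exceptional.

For statement 3, we only need the group to have size $k\le n/6$. Take $d=1$ and place its members in the cells $C_1,C_4,\dots,C_{3k-2}$. No edge within the group is exceptional. Choose $S'$ to agree with $S$ on these edges and to have equal rows for the two nodes of each cell. Then Lemma 5.4 applies.

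In all cases $\operatorname{trace}(X^*)^3=-\operatorname{trace}X^*=0$ and no triad of $X^*$ has sign zero. So some triad is negative. Let $\mathcal O$ be the open set of zero-diagonal matrices with the same signs as $X^*$. It contains no balanced matrix. Lemma 5.3 and Theorem 4.4 now give an oscillatory set keeping every sign of $X^*$.

Finally, fix an odd order $n_1$ provided by Theorem 6.1, and let $n_0=7n_1$. For odd $n\ge n_0$, set aside $n_1$ nodes, outside the given group in the case of statement 3. The number of remaining nodes is even and at least $6n/7$. Choose $X^*$ on them as above.

Let $\mathcal O$ consist of the zero-diagonal matrices whose submatrix on the remaining nodes has the signs of $X^*$. Apply Theorem 4.4 to the families of Lemma 5.3 and Theorem 6.1. The resulting set is oscillatory and keeps every sign of $X^*$. At most $2n_1n$ edges meet the nodes set aside, and they are absorbed in the constant $C$. ∎

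## 8 Conclusion

In every sufficiently large network, the pure-influence model can preserve any sign pattern, up to a vanishing fraction of the edges, forever and with positive probability. This includes the pattern in which every triad violates Heider's axioms. The tendency toward balance expressed by the gradient structure of [5] therefore does not extend, even approximately, to almost all asymmetric initial conditions.

Several questions remain open. We have not computed $n_0$, and our construction does not cover small odd networks. We do not know the best exponent in place of $5/3$. It would also be valuable to estimate the probability of balance for large $n$, and the time needed to reach it.

## Appendix: Supporting results and proofs

**Proof of Lemma 5.2.** For $J\in\mathcal J_n$, the matrix $\Phi=J\circ J$ is symmetric, doubly stochastic and traceless. Call $J$ *good* if $\Phi$ has simple spectrum and its eigenvalue map on $\mathcal J_n$ has rank $n-2$ at $J$. We show by induction that good points exist.

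For $n=4$ and $a^2+b^2+c^2=1$, take
$$
J=\begin{bmatrix}0&a&b&c\\-a&0&c&-b\\-b&-c&0&a\\-c&b&-a&0\end{bmatrix}.
$$
The eigenvalues of $\Phi$ are $1$, $2a^2-1$, $2b^2-1$ and $2c^2-1$. So a generic choice is good.

Let $J\in\mathcal J_n$ be good. After a small change, we may assume that $-1$ is not an eigenvalue of $\Phi$. Then $I+\Phi$ is positive definite. For small $0<y<x$, let
$$
w=\big(\sqrt{1-2x},\sqrt{x+y},\sqrt{x-y}\big)^\top,\qquad E=I_{n-1}\oplus w\in\mathbb R^{(n+2)\times n}.
$$
Let $[w]_\times$ be the $3\times3$ matrix of the cross product with $w$. Then
$$
\tilde J=EJE^\top+(0\oplus[w]_\times)\in\mathcal J_{n+2}.
$$
The symmetric matrix $\tilde\Phi=\tilde J\circ\tilde J$ agrees with $\Phi$ on the first $n-1$ nodes. For $j<n$, the weights from $j$ to the nodes $n,n+1,n+2$ are $\Phi_{jn}$ times $1-2x$, $x+y$ and $x-y$, respectively. The remaining weights are
$$
\tilde\Phi_{n,n+1}=x-y,\qquad \tilde\Phi_{n,n+2}=x+y,\qquad \tilde\Phi_{n+1,n+2}=1-2x.
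$$

These formulas make sense for all real $x,y$. Changing the sign of $y$ swaps the last two nodes, so the characteristic polynomial depends polynomially on $(x,y^2)$. Remove from it the root $1$ belonging to $\mathbf 1$. At $x=y=0$, the remaining roots are simple: they are the $n-1$ eigenvalues of $\Phi$ other than $1$, together with $\sigma_+=1$ and $\sigma_-=-1$. They therefore extend analytically in $(J,x,y^2)$.

Let $e_k$ denote the standard basis vectors. At $x=y=0$ we have the following.

- The roots $\sigma_\pm$ do not depend on $J$.
- For $x=0$ and every $y$, the vector $e_{n+1}+e_{n+2}$ is fixed by $\tilde\Phi$. Hence $\partial\sigma_+/\partial(y^2)=0$.
- The total weight between the last two nodes and the others is $4x$. First-order perturbation on the eigenspace of $1$ gives $\partial\sigma_+/\partial x=-4(1/n+1/2)\ne0$.
- The matrix $\partial_y\tilde\Phi$ maps the eigenvector $(e_{n+1}-e_{n+2})/\sqrt2$ to the nonzero vector $k=\sqrt2(\Phi e_n-e_n)$, supported on the first $n$ nodes. Second-order perturbation gives $\partial\sigma_-/\partial(y^2)=-k^\top(I+\Phi)^{-1}k\ne0$.

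The Jacobian of the roots with respect to $(J,x,y^2)$ is thus block triangular, of rank $(n-2)+2=n$. This rank and the simplicity of the roots persist for small $0<y<x$. There the graph of $\tilde J$ is connected, so the eigenvalue $1$ is simple as well. Hence $\tilde J$ is good, and the induction is complete.

Conjugation with $\operatorname{diag}(-1,1,\dots,1)$ preserves $\Phi$, so both components of $\mathcal J_n$ contain good points. Failure to be good is an analytic condition: either a discriminant vanishes, or the map to the characteristic polynomial drops rank. Moreover, no off-diagonal entry vanishes identically on a component, as signed perfect matchings show. Thus good points with nonzero off-diagonal entries are dense in $\mathcal J_n$. Such points are regular points of $\mathcal E_n$.

Every connected open neighborhood in $\mathcal E_n$ of a point of $\mathcal J_n\cap\mathcal E_n$ therefore contains a regular point. The nonregular points of that neighborhood form a proper analytic subset, which is nowhere dense. ∎

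**Proof of Lemma 6.3.** Let $(\chi_0,\dots,\chi_6)=(0,1,1,-1,1,-1,-1)$ be the quadratic character modulo $7$. In this proof, $e_q=7^{-1/2}(e^{2\pi\mathrm ijq/7})_{j\in\mathbb Z_7}$ denotes the Fourier basis. The Paley matrix
$$
P=\mathrm i\sum_q\chi_qe_qe_q^*
$$
belongs to $\mathcal J_7$. By the quadratic Gauss sum, its off-diagonal entries are $\pm1/\sqrt7$. So $L(P)=\frac87I$ on $\mathbf 1^\perp$.

The tangent space of $\mathcal J_7$ at $P$ consists of the real skew-symmetric matrices that annihilate $\mathbf 1$ and anticommute with $P$. If $\chi_k=\chi_l\ne0$, it contains $2\operatorname{Re}\big(z(e_ke_l^\top-e_le_k^\top)\big)$ for every $z\in\mathbb C$. From $e_q\circ e_k=e_{q+k}/\sqrt7$ we get
$$
P\circ(e_ke_l^\top-e_le_k^\top)=\frac{\mathrm i}7\sum_q(\chi_{q+l}-\chi_{q+k})\,e_{q+k+l}e_q^* .
$$
Use the pairs $(k,l)=(3,5),(3,6),(1,2)$. They show that, for all $a,b,c\in\mathbb C$, there is a tangent vector $K$ such that $P\circ K$ is represented in the basis $e_1,\dots,e_6$ by the following Hermitian matrix $A(a,b,c)$. Its diagonal is zero, and its five subdiagonals are $a\gamma_1$, $b\gamma_2$, $c\gamma_3$, $\bar c\gamma_4$ and $\bar b\gamma_5$, where
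$$
\gamma_1=(-2,1,2,1,-2),\quad\gamma_2=(-1,2,2,-1),\quad\gamma_3=(-2,2,-2),\quad\gamma_4=(1,1),\quad\gamma_5=(-2).
$$

We claim that $(\operatorname{trace}A^2,\dots,\operatorname{trace}A^6)$ has rank five at $(a,b,c)=(\xi,0,0)$, where $\xi^7=\mathrm i$. A diagonal unitary conjugation divides the $d$th subdiagonal by $\xi^d$. It turns $A(\xi,0,0)$ into the real symmetric tridiagonal matrix $N$ with subdiagonal $\gamma_1$. After this conjugation, the real parts of the five subdiagonal coefficients are
$$
t_1=\operatorname{Re}\frac a\xi,\quad t_2=\operatorname{Re}\frac b{\xi^2},\quad t_3=\operatorname{Re}\frac c{\xi^3},\quad t_4=-\operatorname{Im}\frac c{\xi^3},\quad t_5=-\operatorname{Im}\frac b{\xi^2}.
$$
These are independent real linear functions of $(a,b,c)$. For $1\le m\le5$, the differential of $\operatorname{trace}A^{m+1}$ at our point is
$$
2(m+1)\sum_{d=1}^5G_{md}\,\mathrm dt_d,\qquad G_{md}=\sum_{q=1}^{6-d}\gamma_d(q)\,(N^m)_{q,q+d}.
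$$
Since $N$ is tridiagonal, $G_{md}=0$ for $d>m$. Also, $(N^d)_{q,q+d}$ is a product of $d$ consecutive entries of $\gamma_1$. The diagonal entries of $G$ are therefore
$$
4+1+4+1+4,\qquad 2+4+4+2,\qquad 8+4+8,\qquad -4-4,\qquad -16.
$$
None vanishes, which proves the claim.

Let $K\mapsto J(K)=P+K+O(\|K\|^2)$ be an analytic chart of $\mathcal J_7$. On $\mathbf 1^\perp$,
$$
\frac1{2\sigma}\Big(\tfrac87I-L(J(\sigma K))\Big)\longrightarrow P\circ K\qquad(\sigma\to0),
$$
locally uniformly in $K$ together with first derivatives. By the claim, the characteristic polynomial of $L(J)$ on $\mathbf 1^\perp$ has rank five, as a function of $J$, at points arbitrarily close to $P$.

The trace of $L(J)$ on $\mathbf 1^\perp$ is always $7-1/7=48/7$. So at those points the characteristic polynomial is a submersion into the monic sextics whose roots have this sum. After a further small change the roots are simple, and a local analytic section gives the required family. ∎
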